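# Learning stationary Gaussians in relative error and total variation from few entries per sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a Gaussian vector in $\mathbb R^d$ with Toeplitz covariance when only $s$ entries of each sample can be read. Eldar, Li, Musco and Musco asked for the sample complexity of this problem in relative Loewner order and in total variation, where spectral-norm guarantees lose a power of the condition number. We determine both up to logarithmic factors, with no assumption on conditioning. A relative approximation of a regularized covariance of effective dimension $k$ takes $\Theta(k)$ entries per sample and $\widetilde\Theta(k/\varepsilon^2)$ samples. Learning a rank-$k$ covariance plus white noise in total variation takes $\widetilde\Theta(kd^2/(s^2\varepsilon^2))$ samples once $s$ exceeds a constant multiple of $k$. With fewer than $k$ entries per sample, no finite sample size suffices for either task. The lower bounds hold against adaptive learners.

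## 1. Introduction

Let $x\sim N(0,\Sigma)$ be a vector in $\mathbb R^d$ whose covariance is Toeplitz, so that $\Sigma_{ij}$ depends only on $|i-j|$. A learner receives $n$ independent copies of $x$ and chooses at most $s$ entries to read from each. This is the problem of learning the kernel of a stationary Gaussian process from a few evaluations per path. It also arises in sensor arrays, where $s$ counts the active sensors.

The usual guarantee in this model is $\|\widehat\Sigma-\Sigma\|\le\varepsilon\|\Sigma\|$. It says little about directions of small variance, which govern prediction and likelihood. Two stronger criteria are standard in learning theory. The first is a multiplicative approximation of $\Sigma+\lambda I$ in Loewner order, which is used to control the risk of kernel ridge regression [5]. The second is total variation distance. Eldar et al. [1, Section 2.5] observe that their results transfer to relative error and total variation for well-conditioned matrices, and they leave the general case open.

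We answer this question with bounds that are free of the condition number. Throughout, $\widetilde\Theta$ and $\widetilde O$ hide logarithmic factors.

| Task | No finite $n$ suffices | Optimal $n$ for $s\ge\min\{200k,d\}$ |
|---|---|---|
| Relative error, effective dimension $k$ | $s<k$ | $\widetilde\Theta(k/\varepsilon^2)$ |
| Total variation, rank $k$ plus white noise | $s\le k$ | $\widetilde\Theta\big(kd^2/(s^2\varepsilon^2)\big)$ |

The algorithm learns windows of doubling length. An estimate for one window yields a predictor of that window from a few of its entries. By stationarity, two copies of the predictor cover a window twice as long. Random sub-sampling of the prediction residual then gives an unbiased covariance estimator, so errors do not accumulate across rounds.

Section 2 discusses earlier work, Section 3 sets up the problem, and Section 4 states the results. Section 5 develops the algorithm, and Section 6 proves the theorems.

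## 2. Related work

Eldar et al. [1] obtain spectral error $\varepsilon\|\Sigma\|$ from $\widetilde O(1/\varepsilon^2)$ full samples, and from $\widetilde O(k^2)$ entries per sample for matrices close to rank $k$. For noiseless data of exact rank $k$, they read $2k$ entries and apply Prony's method. Later work studies sparser sampling patterns [2], sublinear running time with Frobenius error [3], and one-bit data [4].

Converting a spectral bound into a relative one multiplies the sample size by the squared condition number. The tail errors in [1, 3] also grow with $\operatorname{tr}\Sigma$. The sample covariance achieves regularized relative error from $O(k/\varepsilon^2)$ samples [8], but it reads all $d$ entries. We reduce this to $O(k)$ entries, and show that the sample size cannot be improved beyond logarithmic factors.

Several ingredients of our algorithm are known. Inverse-probability weighting gives unbiased covariance estimates from sub-sampled variables [9]. Pavez and Ortega [10] use it with non-uniform probabilities and redesign the sampling between batches. We apply such weights to a prediction residual, as in the difference estimator of survey sampling. Lemma 1 is a discrete ridge version of leverage bounds for Fourier signals [1, 6, 7]. Whitening by a pilot estimate and then projecting onto a linear structure goes back to Anderson [11].

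The new steps are the doubling scheme, the bound on the whitened Toeplitz space in Lemma 4, and the lower bounds.

## 3. Problem formulation

### 3.1. Notation

We take $d\ge2$ and put $L=\log(ed)$. The letters $C,c$ denote positive universal constants that may change between occurrences. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Toeplitz matrices are real and symmetric, and $B_m$ is the leading $m\times m$ block of $B$. For a space $V$ of matrices, $\mathcal P_V$ is the orthogonal projection onto $V$ in the Frobenius inner product.

For $B\succeq0$, let
$$d_\lambda(B)=\operatorname{tr}B(B+\lambda I)^{-1},\qquad Q(B)=B(B+I)^{-1}.$$
The map $Q$ is monotone in Loewner order. The *effective dimension* $d_\lambda$ is subadditive, is at most the rank, and does not increase on passing to a principal submatrix. Completing the square gives
$$p^\top Q(B)p=\min_{a+b=p}\big(\|a\|^2+b^\top Bb\big).\tag{1}$$

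### 3.2. Learning problems

An *$(n,s)$-learner* reads at most $s\ge1$ entries from each of $n$ samples. It may be randomized, and each choice may depend on everything read before. It must succeed with probability at least $2/3$ on every admissible covariance.

**Problem R.** The inputs are an integer $1\le k\le d$, $\lambda>0$ and $\varepsilon$. The covariance $\Sigma\succeq0$ is Toeplitz with $d_\lambda(\Sigma)\le k$. Output $\widehat\Sigma$ with
$$(1-\varepsilon)(\Sigma+\lambda I)\preceq\widehat\Sigma+\lambda I\preceq(1+\varepsilon)(\Sigma+\lambda I).$$

**Problem TV.** The inputs are an integer $1\le k<d$ and $\varepsilon$. The covariance is $\Sigma=T+\sigma^2I$, where $T\succeq0$ is Toeplitz of rank at most $k$ and $\sigma>0$ is unknown. Output a distribution within total variation distance $\varepsilon$ of $N(0,\Sigma)$.

Neither problem bounds $\|\Sigma\|$ or assumes separated frequencies. The choices $k=d$ and $k=d-1$, respectively, cover all positive definite Toeplitz matrices.

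### 3.3. Unbiased estimation

A *design* on $\mathbb R^m$ is a pair $(\Pi,\pi)$. Here $\Pi$ is an $m\times m$ matrix with at most $s/2$ nonzero columns, and $\pi$ is a positive probability vector.

Let $x\sim N(0,\Sigma_m)$, $r=x-\Pi x$ and $q=\lfloor s/4\rfloor$. Draw $i_1,\dots,i_q$ independently from $\pi$ and set
$$y=\Pi x+\frac1q\sum_{a=1}^q\frac{r_{i_a}}{\pi_{i_a}}e_{i_a}.$$
Form $y'$ from the same $x$ with fresh indices, and define
$$Y=\tfrac12\big(yy'^\top+y'y^\top\big).\tag{2}$$
This reads at most $s$ entries. Given $x$, the vectors $y,y'$ are independent with mean $x$. Hence $\mathbb EY=\Sigma_m$ for every design.

## 4. Estimation error

We use the following published results.

**Proposition 1.**

(a) [12] If a centered Gaussian vector has covariance $B$ of rank at most $r$, the sample covariance $\widehat B$ of $C(r+\log(1/\delta))$ copies satisfies $B/2\preceq\widehat B\preceq2B$ with probability at least $1-\delta$.

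(b) (Matrix Bernstein [13].) Let $v_i$ be vectors of dimension at most $d$ with $\sum_iv_iv_i^\top\preceq I$. Let $\delta_i$ be independent Bernoulli$(p_i)$ variables, with $\|v_i\|^2\le ap_i$ whenever $p_i<1$. Then $\|\sum_i(\delta_i/p_i-1)v_iv_i^\top\|\le1/2$ with probability at least $1-2de^{-1/(10a)}$.

(c) (Dual-set sparsification [14], with the standard basis as the second set.) If $v_1,\dots,v_N$ span $\mathbb R^r$ and $4r\le b\le N$, one can compute weights $0\le w_i\le4N/b$, at most $b$ of them nonzero, with $\sum_iw_iv_iv_i^\top\succeq\frac14\sum_iv_iv_i^\top$.

(d) [15] Let $X$ be a random symmetric matrix of order at most $d$, with $\|\mathbb EX^2\|\le v$ for a known $v$. From $n$ copies, an average of spectrally truncated matrices estimates $\mathbb EX$ to spectral error $\sqrt{2v\log(2d/\delta)/n}$ with probability at least $1-\delta$.

(e) [16] For $B,B'\succ0$, the total variation distance between $N(0,B)$ and $N(0,B')$ lies between $1/100$ and $3/2$ times $\min\{1,\|B^{-1/2}B'B^{-1/2}-I\|_F\}$.

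Define
$$\Gamma=1+kL^2/s.$$
Thus $\Gamma\le2$ when $s\ge kL^2$, and $\Gamma\le1+L^2$ whenever $s\ge k$.

**Theorem 1.** Let $0<\varepsilon\le1/2$ and $\min\{200k,d\}\le s\le d$. Problem R has an $(n,s)$-learner with
$$n\le C\,\Gamma^4kL^2\Big(L+\frac1{\varepsilon^2}\Big).$$
Its output is positive semidefinite and Toeplitz.

**Theorem 2.** For the same range of $\varepsilon$ and $s$, Problem TV has an $(n,s)$-learner with
$$n\le C\,\Gamma^4kL^2\Big(L+\frac{d^2}{s^2\varepsilon^2}\Big).$$

**Theorem 3.** Let $0<\varepsilon\le1/2000$.

(a) Whatever the value of $n$, an $(n,s)$-learner needs $s\ge k$ for Problem R and $s\ge k+1$ for Problem TV.

(b) Problem R requires $n\ge ck/\varepsilon^2$, even when $s=d$.

(c) Problem TV requires $n\ge ckd^2/(s^2\varepsilon^2)$.

The optimal total budget $ns$ for Problem R is therefore $\widetilde\Theta(k^2/\varepsilon^2)$.

The proof of (b) also treats unregularized relative error over all positive definite Toeplitz matrices. That task takes $\Theta(d/\varepsilon^2)$ full samples, as many as for an unstructured covariance. So the polylogarithmic sample size available in spectral norm does not carry over.

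## 5. Active covariance estimation

In this section $s\ge200k$, where $s$ may exceed $d$, and $\theta=\min\{1,s/d\}$. We assume
$$\Sigma=T+\sigma^2I,\qquad T\succeq0\text{ Toeplitz},\qquad d_1(T)\le k,\qquad0\le\sigma^2\le\theta.\tag{3}$$
"With high probability" means with probability at least $1-e^{-5L}$.

**Definition 1.** A design on $\mathbb R^m$ is *good* if $\operatorname{rank}\Pi\le24k$ and the residual covariance $R=(I-\Pi)\Sigma_m(I-\Pi)^\top$ satisfies
$$\|R\|\le C_*\Gamma,\qquad R_{ii}\le C_*\Gamma^2s\,\pi_i\quad\text{for all }i.$$
The universal constant $C_*$ is fixed by Proposition 2 below.

### 5.1. Sub-sampling probabilities for Toeplitz matrices

One profile bounds the ridge leverage scores of every Toeplitz matrix.

**Lemma 1.** If $B\succeq0$ is Toeplitz of order $m$, then $Q(B)_{ii}\le d_1(B)/\min\{i,m+1-i\}$.

*Proof.* Let $h=\min\{i,m+1-i\}$. Some $j\le h$ has $Q(B_h)_{jj}\le d_1(B_h)/h\le d_1(B)/h$. Take the minimizing pair in (1) for $B_h$ and $e_j$, and shift both vectors by $i-j$ positions. Their supports stay inside $\{1,\dots,m\}$, and their sum is $e_i$. The objective is unchanged because $B$ is Toeplitz. ∎

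### 5.2. A design from an estimated covariance

The next lemma controls the variance missed by an estimated principal subspace. Its bound does not involve the largest eigenvalue.

**Lemma 2.** Let $B,\widehat B\succeq0$ satisfy $B\preceq6(\widehat B+I)$, and put $Q=Q(B+\widehat B)$. Let $P$ project onto the eigenvectors of $\widehat B$ with eigenvalue at least $1$. Then $P\preceq2Q$, and $p^\top Bp\le24\,p^\top Qp$ whenever $Pp=0$.

*Proof.* First, $P\preceq2Q(\widehat B)\preceq2Q$. Now let $p=a+b$ attain (1) for $B+\widehat B$. Since $Pa=-Pb$ and $P$ commutes with $\widehat B$,
$$a^\top\widehat Ba\le(Pb)^\top\widehat B(Pb)+\|a\|^2\le b^\top\widehat Bb+\|a\|^2.$$
Therefore
$$p^\top Bp\le2b^\top Bb+2a^\top Ba\le2b^\top Bb+12\,b^\top\widehat Bb+24\|a\|^2\le24\,p^\top Qp.\qquad∎$$

**Proposition 2.** Suppose we know a matrix $G$ with $\frac12(\Sigma_m+I)\preceq G\preceq\frac32(\Sigma_m+I)$, and let $m<m'\le\min\{2m,d\}$. Without further samples, we can construct a design on $\mathbb R^{m'}$ that is good with high probability.

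*Proof.* **Step 1: a subspace.** Find a Toeplitz $\widehat T\succeq0$ satisfying the semidefinite constraints
$$G/3\preceq\widehat T+I\preceq2G,\qquad\operatorname{tr}(G^{-1}\widehat T)\le2k.$$
By (3), $\frac12(T_m+I)\preceq G\preceq3(T_m+I)$, so $T_m$ is feasible. Every feasible point has
$$T_m\preceq6(\widehat T+I),\qquad d_1(\widehat T)\le3\operatorname{tr}(G^{-1}\widehat T)\le6k.$$
Take $P$ and $Q$ from Lemma 2 with $B=T_m$ and $\widehat B=\widehat T$. Write $P=UU^\top$, where $U$ has orthonormal columns. There are at most $2d_1(\widehat T)\le12k$ of them.

The matrix $Q$ is unknown. However, $T_m+\widehat T$ is Toeplitz, so Lemma 1 gives
$$Q_{ii}\le\tau_i:=\frac{7k}{\min\{i,m+1-i\}},\qquad P_{ii}\le2\tau_i,\qquad\sum_i\tau_i\le14kL.$$

**Step 2: a set of entries.** Let $p_i=\min\{1,CL\tau_i+\theta\}$ and $D_0=\operatorname{diag}(\delta_i/p_i)$, with independent Bernoulli$(p_i)$ variables $\delta_i$. Apply Proposition 1(b) to the vectors $U^\top e_i$ and to the vectors $Q^{1/2}e_i$. Apply the scalar Chernoff bound to $N=\sum_i\delta_i$. With high probability,
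$$U^\top D_0U\succeq\tfrac12I,\qquad\|Q^{1/2}D_0Q^{1/2}\|\le\tfrac32,\qquad N\le C(kL^2+\theta d)\le C\Gamma s.$$
Put $b=\lfloor s/4\rfloor\ge48k$. If $N\le b$, let $D=D_0$. Otherwise apply Proposition 1(c) to the selected vectors $U^\top e_i/\sqrt{p_i}$, and let $D=\operatorname{diag}(w_i)D_0$. In both cases $D$ has at most $b$ nonzero entries, and $D\preceq C\Gamma D_0$. Since $p_i\ge\theta$, we obtain
$$U^\top DU\succeq\tfrac18I,\qquad\|D^{1/2}(Q+\theta I)D^{1/2}\|\le C\Gamma.\tag{4}$$

**Step 3: a predictor.** Let $\Pi_0=U(U^\top DU)^{-1}U^\top D$. If $P=0$, skip Step 2 and take $\Pi_0=0$. By (4),
$$\Pi_0(Q+\theta I)\Pi_0^\top\preceq C\Gamma\,U(U^\top DU)^{-1}U^\top\preceq C\Gamma P\preceq C\Gamma Q.$$
Since $(I-\Pi_0)P=0$, Lemma 2 applies to every vector $(I-\Pi_0)^\top v$. Hence
$$(I-\Pi_0)\Sigma_m(I-\Pi_0)^\top\preceq24(I-\Pi_0)(Q+\theta I)(I-\Pi_0)^\top\preceq C\Gamma(Q+\theta I).\tag{5}$$

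**Step 4: doubling.** Predict the first $m$ coordinates by applying $\Pi_0$ to the window $\{1,\dots,m\}$. Predict the remaining coordinates by applying $\Pi_0$ to the window $\{m'-m+1,\dots,m'\}$. The resulting matrix $\Pi$ has rank at most $24k$ and at most $s/2$ nonzero columns.

Both windows have covariance $\Sigma_m$, so (5) holds for each, and $\|R\|\le C\Gamma$. Give coordinate $i$ the weight $\omega_i=\tau_j+\theta$, where $j$ is its position in the window that predicts it. Then $R_{ii}\le C\Gamma\omega_i$ and
$$\sum_i\omega_i\le28kL+2s\le C\Gamma s.$$
Taking $\pi_i$ proportional to $\omega_i$ completes the design. ∎

### 5.3. An estimate from a design

Fix a good design on $\mathbb R^m$. Let $\widehat B$ be the sample covariance of $C(k+L)$ fresh copies of $\Pi x$, and put
$$A=\Gamma^2I+\widehat B.$$
We have $\Sigma_m\preceq2\Pi\Sigma_m\Pi^\top+2R$ and $\Pi\Sigma_m\Pi^\top\preceq2\Sigma_m+2R$. Proposition 1(a) therefore gives, with high probability,
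$$\Sigma_m\preceq CA,\qquad A\preceq C(\Sigma_m+\Gamma^2I).\tag{6}$$
Condition on such an $A$. With $Y$ as in (2), define
$$Z=A^{-1/2}YA^{-1/2},\qquad M=\mathbb EZ=A^{-1/2}\Sigma_mA^{-1/2}.$$
Then $\|M\|\le C$, and $M$ lies in the known space
$$V=\{A^{-1/2}\Delta A^{-1/2}:\Delta\text{ Toeplitz}\}.$$

**Lemma 3.** Every symmetric $B$ satisfies $\operatorname{Var}\langle B,Z\rangle\le C\|B\|_F^2$.

*Proof.* Write $H=A^{-1/2}BA^{-1/2}$, $y=x+z$ and $y'=x+z'$. Then
$$\langle B,Z\rangle=x^\top Hx+x^\top Hz'+z^\top Hx+z^\top Hz'.$$
Given $x$, the vectors $z,z'$ are independent and centered, with covariance at most $\operatorname{diag}(r_i^2/(q\pi_i))$. The design is good, so $\mathbb Er_i^2/(q\pi_i)\le C\Gamma^2$. Centered jointly Gaussian scalars satisfy $\mathbb Ea^2b^2\le3\,\mathbb Ea^2\,\mathbb Eb^2$. It follows that
$$\operatorname{Var}(x^\top Hx)=2\operatorname{tr}(H\Sigma_mH\Sigma_m),$$
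$$\mathbb E(z^\top Hx)^2\le\sum_i\frac{\mathbb E[(Hx)_i^2r_i^2]}{q\pi_i}\le C\Gamma^2\operatorname{tr}(H\Sigma_mH),$$
$$\mathbb E(z^\top Hz')^2\le\sum_{i,j}H_{ij}^2\frac{\mathbb E[r_i^2r_j^2]}{q^2\pi_i\pi_j}\le C\Gamma^4\operatorname{tr}H^2.$$
Since $\Sigma_m\preceq CA$ and $\Gamma^2I\preceq A$, each right side is at most $C\operatorname{tr}(HAHA)=C\|B\|_F^2$. ∎

Whitening can distort the Toeplitz space severely, but only in $O(kL)$ directions.

**Lemma 4.** There is an orthogonal decomposition $V=V_1\oplus V_2$, computable from $A$, such that:

- $\dim V_1\le CkL$;
- every matrix in $V_2$ has trace zero;
- every orthonormal basis $(F_a)$ of $V_2$ satisfies $\sum_aF_a^2\preceq4L\,I$.

*Proof.* Scaling $A$ does not change $V$. We may therefore assume that $A-I\succeq0$ has rank at most $24k$. Let $P$ project onto its range.

The Toeplitz space has an orthonormal basis $E_0,\dots,E_{m-1}$. Here $E_0=I/\sqrt m$, and $E_h$ has entries $1/\sqrt{2(m-h)}$ where $|i-j|=h$ and zeros elsewhere. Since $\|E_h\|^2\le2/(m-h)$,
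$$\sum_hE_h^2\preceq2L\,I.$$
Thus the quadratic form $\Delta\mapsto\|P\Delta\|_F^2$ has trace at most $48kL$ on the Toeplitz space. Its eigenvectors with eigenvalue at most $1/4$ span a subspace $\mathcal G$ of codimension at most $192kL$. For $\Delta\in\mathcal G$,
$$\|A^{-1/2}\Delta A^{-1/2}\|_F^2\ge\|(I-P)\Delta(I-P)\|_F^2\ge\|\Delta\|_F^2-2\|P\Delta\|_F^2\ge\tfrac12\|\Delta\|_F^2.\tag{7}$$

Let $V_2$ consist of the trace-zero matrices in $A^{-1/2}\mathcal GA^{-1/2}$, and let $V_1$ be its orthogonal complement in $V$. Write $F_a=A^{-1/2}\Delta_aA^{-1/2}$. By (7), the map $(c_a)\mapsto\sum_ac_a\Delta_a$ has operator norm at most $\sqrt2$. Composing it with $\Delta\mapsto\Delta v$ and taking Hilbert–Schmidt norms gives
$$\sum_a\|\Delta_av\|^2\le2\sum_h\|E_hv\|^2\le4L\|v\|^2.$$
The last claim follows because $\|A^{-1/2}\|\le1$. ∎

By Lemma 3, the coefficients of $Z$ along any orthonormal family have covariance at most $CI$. Every matrix of unit Frobenius norm has spectral norm at most $1$. Together with Lemma 4, this gives
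$$\big\|\mathbb E\big(\mathcal P_{V_2}(Z-M)\big)^2\big\|\le CL,\qquad\big\|\mathbb E\big(\mathcal P_V(Z-M)\big)^2\big\|\le CkL.\tag{8}$$

**Proposition 3.** Let $0<\varepsilon\le1/2$. Given a good design on $\mathbb R^m$ and $C\Gamma^4kL^2/\varepsilon^2$ fresh samples, we can compute $G$ such that, with high probability,
$$(1-\varepsilon)(\Sigma_m+I)\preceq G\preceq(1+\varepsilon)(\Sigma_m+I).$$

*Proof.* Compute $A$. The matrix $X=\mathcal P_VZ$ has mean $M$, and $\|\mathbb EX^2\|\le CkL$ by (8). Applied to $n$ copies, Proposition 1(d) gives $\widehat M$ with $\|\widehat M-M\|\le CL\sqrt{k/n}$.

Set $G=I+A^{1/2}\widehat MA^{1/2}$. By (6),
$$\pm(G-\Sigma_m-I)\preceq CL\sqrt{k/n}\,A\preceq C\Gamma^2L\sqrt{k/n}\,(\Sigma_m+I).\qquad∎$$

### 5.4. The algorithm

**Algorithm 1: a design by window doubling.**

1. Start with $m=1$, $\Pi=1$ and $\pi=1$.
2. While $m<d$:
   - Compute $G$ by Proposition 3 with $\varepsilon=1/2$.
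   - Compute a design for $m'=\min\{2m,d\}$ by Proposition 2.
   - Set $m\leftarrow m'$.
3. Return the design.

If a step cannot be carried out, the algorithm stops and fails. The budget of $s$ entries per sample is always respected.

**Proposition 4.** Under (3), Algorithm 1 uses at most $C\Gamma^4kL^3$ samples. It returns a good design on $\mathbb R^d$ with probability at least $0.99$.

*Proof.* The initial design has zero residual. Each round restores the accuracy to $1/2$, so the constant $C_*$ is the same in every round. There are at most $3L$ rounds, and the total failure probability is at most $6Le^{-5L}<0.01$. ∎

## 6. Proofs of the theorems

In Theorems 1 and 2, if $d<200k$ then $s=d$. In that case we run the construction with budget $200k$, which only decreases $\Gamma$.

### 6.1. Proof of Theorem 1

Divide the samples by $\sqrt\lambda$, so that $\lambda=1$ and (3) holds with $\sigma=0$. Run Algorithm 1, and then apply Proposition 3 with accuracy $\varepsilon/3$. Output any Toeplitz $\widehat\Sigma\succeq0$ with
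$$(1-\varepsilon/3)(\widehat\Sigma+I)\preceq G\preceq(1+\varepsilon/3)(\widehat\Sigma+I).$$
The true covariance is feasible. Every feasible point solves Problem R, because
$$\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon,\qquad\frac{1-\varepsilon/3}{1+\varepsilon/3}\ge1-\varepsilon.\qquad∎$$

### 6.2. Proof of Theorem 2

**Noise level.** The smallest eigenvalue of $\Sigma_{k+1}$ equals $\sigma^2$. By Proposition 1(a), $Ck$ samples give $\bar\sigma^2\in[\sigma^2,4\sigma^2]$ with probability at least $0.99$. Rescale the data so that $\bar\sigma^2=\theta$. Then (3) holds, and $\sigma^2\ge\theta/4$.

Run Algorithm 1 and form $A,Z,M$ for $m=d$. Since $M=A^{-1/2}TA^{-1/2}+\sigma^2A^{-1}$, we can write
$$M=\frac{\sigma^2}{\Gamma^2}I+K,\qquad\operatorname{rank}K\le25k,\qquad\|K\|\le C.\tag{9}$$

**The two components.** Take three fresh batches of $n\ge kL^2$ samples each. Use the first to estimate $\mathcal P_{V_1}M$ by averaging $\mathcal P_{V_1}Z$. By Lemmas 3 and 4 and Markov's inequality, the error $\mathcal E_1$ satisfies $\|\mathcal E_1\|_F\le C\sqrt{kL/n}$ with probability at least $0.99$.

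Since $\mathcal P_{V_2}I=0$, (9) gives $\|\mathcal P_{V_2}M\|\le\|K\|_F\le C\sqrt k$. Apply Proposition 1(d) to $\mathcal P_{V_2}Z$ on the second batch, with $v=C(k+L)$. This estimates $\mathcal P_{V_2}M$ to spectral error $C$.

Subtract that estimate from $\mathcal P_{V_2}Z$ and apply Proposition 1(d) on the third batch. By (8) we may now take $v=CL$, so the error falls to $CL/\sqrt n$. Finally, subtract a multiple of $I$ to make the estimate of $\mathcal P_{V_2}M$ traceless, which at most doubles its error.

Adding the two estimates gives $\widehat M=M+\mathcal E_1+\mathcal E_2$, with
$$\operatorname{tr}\mathcal E_2=0,\qquad\|\mathcal E_2\|\le CL/\sqrt n.$$

**Rank reduction.** If $d<100k$, set $\widetilde M=\widehat M$. Then $\|\mathcal E_2\|_F\le\sqrt d\,\|\mathcal E_2\|$ gives
$$\|\widetilde M-M\|_F\le CL\sqrt{k/n}.\tag{10}$$

Otherwise, let $\widetilde M$ be closest to $\widehat M$ in Frobenius norm among symmetric matrices of the form $aI+K'$ with $\operatorname{rank}K'\le25k$. It is obtained by replacing the best run of $d-25k$ consecutive eigenvalues by their mean.

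Write $D=\widetilde M-M=a'I+K''$, where $\operatorname{rank}K''\le50k\le d/2$. The eigenvalue $a'$ of $D$ has multiplicity at least $d/2$, so $\|K''\|_F\le3\|D\|_F$. The matrix $M$ is a competitor by (9), so optimality gives
$$\|D\|_F^2\le2\langle\mathcal E_1,D\rangle+2\langle\mathcal E_2,K''\rangle\le C\big(\|\mathcal E_1\|_F+\sqrt k\,\|\mathcal E_2\|\big)\|D\|_F.$$
This proves (10) again.

**Total variation.** Let $\widehat\Sigma=A^{1/2}\widetilde MA^{1/2}$. By (6) and $\Sigma\succeq\theta I/4$, we have $A\preceq C\Gamma^2\theta^{-1}\Sigma$. Hence
$$\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F\le C\Gamma^2\theta^{-1}L\sqrt{k/n}.$$
For $n=C\Gamma^4kL^2/(\theta\varepsilon)^2$, this is at most $\varepsilon/2$. Then $\widehat\Sigma\succ0$, and $N(0,\widehat\Sigma)$ solves Problem TV by Proposition 1(e). The failure probabilities sum to less than $1/3$. ∎

### 6.3. Proof of Theorem 3(a)

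For $1\le r<d$, define
$$F_{aj}=\exp\Big(\mathrm i\,\frac ad\Big(j-\frac{r-1}2\Big)\Big),\qquad1\le a\le d,\quad0\le j<r.$$
Then $T_*=FF^*$ is real and Toeplitz. Up to unimodular factors, the rows of $F$ are Vandermonde rows with the distinct nodes $e^{\mathrm ia/d}$. So $T_*$ has rank $r$, and its principal submatrices of order at most $r$ are positive definite.

Fix $B,B'\succeq0$ and $s\le r$. As $\kappa\to\infty$, the marginals of $N(0,\kappa T_*+B)$ and $N(0,\kappa T_*+B')$ on any $s$ coordinates approach each other in total variation.

For fixed $n$, a learner has finitely many possible reading patterns. The event that it reads a given pattern and returns an output in a given set depends only on those entries and on its random seed. Summing over patterns, its two output distributions also approach each other. It remains to choose two instances with no common correct answer.

*Problem R.* We may assume $k\ge2$. Take $r=k-1$, $B=0$ and $B'=\gamma vv^\top$, where $v_a=(-1)^a$. Both covariances have rank at most $k$. The frequency $\pi$ differs from those of $F$, and $r+1\le d$, so $v$ is outside the range of $T_*$. Choose a unit vector $p\in\ker T_*$ with $p^\top v\ne0$, and set $\gamma=10\lambda/(p^\top v)^2$. The two values of $p^\top(\Sigma+\lambda I)p$ are $\lambda$ and $11\lambda$.

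*Problem TV.* Take $r=k$, $B=I$ and $B'=100I$. Along a unit vector in $\ker T_*$, the two laws are $N(0,1)$ and $N(0,100)$. Their distance exceeds $1/2$. ∎

### 6.4. Proof of Theorem 3(b)

For $k\le10$, compare $\gamma\mathbf 1\mathbf 1^\top$ with $(1+5\varepsilon)\gamma\mathbf 1\mathbf 1^\top$ for large $\gamma$. They have no common correct answer, and their Kullback–Leibler divergence is $O(\varepsilon^2)$ per sample. From now on, let $m=k-1\ge10$.

**Step 1: a hard family of order $m$.** Put $u=\mathbf 1/\sqrt m$. Let $\mathcal B$ be the space of vectors that are orthogonal to $u$ and invariant under reversal of coordinates. Its dimension is at least $m/2-1$.

Every $b\in\mathcal B$ equals $\Delta_bu$ for some Toeplitz $\Delta_b$. Indeed, for $1\le j\le m/2$, the matrix with ones on the two diagonals at distance $m-j$ maps $\mathbf 1$ to the indicator of the first $j$ and last $j$ coordinates. These indicators and $\mathbf 1$ span the reversal-invariant vectors.

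For $\zeta>0$, define
$$H_b=I-(1-\zeta^2)uu^\top+\zeta\Delta_b,\qquad W=I+(\zeta^{-1}-1)uu^\top.$$
The matrix $H_b$ is Toeplitz. Since $u^\top\Delta_bu=0$,
$$G_b:=WH_bW=I+ub^\top+bu^\top+\zeta(I-uu^\top)\Delta_b(I-uu^\top).$$

By volume comparison, $\mathcal B$ contains a finite set of at least $2^{m/2-1}$ vectors with norms at most $16\varepsilon$ and pairwise distances at least $8\varepsilon$. Fix $\zeta$ so small that, for distinct $b,b'$ in this set,
$$\tfrac12I\preceq G_b\preceq\tfrac32I,\qquad\|G_b-G_{b'}\|>7\varepsilon,\qquad\mathrm{KL}\big(N(0,G_b)\,\|\,N(0,I)\big)\le300\varepsilon^2.$$
An estimate between $(1-2\varepsilon)H_b$ and $(1+2\varepsilon)H_b$ determines $G_b$ to spectral error $3\varepsilon$, and therefore identifies $b$. By Fano's inequality [17], producing such an estimate with probability $0.6$ requires $cm/\varepsilon^2$ samples from $N(0,H_b)$.

**Step 2: a process with prescribed derivatives.** By the Carathéodory–Toeplitz theorem, the matrices $(\cos((j-l)\phi))_{j,l}$ with $0\le\phi\le\pi$ generate the positive semidefinite Toeplitz cone. Each $H_b$ is interior to this cone. A convex set has the same interior as its closure, so $H_b$ is a finite nonnegative combination of generators with $\phi<\pi$.

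We now use the classical Cayley substitution. For an atom of mass $a$ at $\phi$, put $\omega=\tan(\phi/2)$, so that $e^{\mathrm i\phi}=(1+\mathrm i\omega)/(1-\mathrm i\omega)$. Take a stationary Gaussian sinusoid of frequency $\omega$ and variance $a(1+\omega^2)^{1-m}$. Let $g$ be the sum of these sinusoids, taken independent over the atoms. Define
$$w_j=\big[(1+\partial)^j(1-\partial)^{m-1-j}g\big](0),\qquad0\le j<m.$$
At frequency $\omega$, this operator has multiplier $e^{\mathrm ij\phi}(1-\mathrm i\omega)^{m-1}$. Hence $w\sim N(0,H_b)$.

The polynomials $(1+X)^j(1-X)^{m-1-j}$ form a basis of the polynomials of degree less than $m$. So $w$ and $(g^{(j)}(0))_{j<m}$ are related by an invertible matrix that does not depend on $b$.

**Step 3: embedding in dimension $d$.** Let $\sigma^2=\lambda/(2d)$, let $\xi\sim N(0,I_d)$ be independent of $g$, and set
$$x_t=\eta^{1/2-m}g(\eta t)+\sigma\xi_t,\qquad1\le t\le d.$$
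Its covariance $\Sigma^{(b)}$ is Toeplitz. As $\eta\to0$, Taylor expansion to degree $m-1$ gives
$$x=\Phi w+\sigma\xi+e,\qquad\mathbb E\|e\|^2=O(\eta),$$
with constants depending on $d$ and on the finite family.

The matrix $\Phi$ does not depend on $b$. It is the product of a Vandermonde matrix of full column rank, the matrix $\operatorname{diag}(\eta^{1/2-m+j})_{j<m}$, and a fixed invertible matrix. Its pseudoinverse $\Psi$ therefore satisfies $\Psi\Phi=I$ and $\|\Psi\|\to0$. Three facts follow.

- The variance of $x$ orthogonal to the range of $\Phi$ totals at most $\lambda/2+o(1)$. Thus $d_\lambda(\Sigma^{(b)})\le m+1/2+o(1)\le k$.
- Conditioning on $g$ shows that $x$ and $\Phi w+\sigma\xi$ are within total variation distance $\mathbb E\|e\|/(2\sigma)=o(1)$.
- We have $\Psi(\Sigma^{(b)}+\lambda I)\Psi^\top\to H_b$.

Given $n$ samples $w\sim N(0,H_b)$, feed $\Phi w+\sigma\xi$ to a learner for Problem R, and return $\Psi(\widehat\Sigma+\lambda I)\Psi^\top$. For small $\eta$, this lies between $(1-2\varepsilon)H_b$ and $(1+2\varepsilon)H_b$ with probability at least $0.6$. Step 1 gives $n\ge ck/\varepsilon^2$. ∎

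### 6.5. Proof of Theorem 3(c)

We first bound the information available to an adaptive learner.

**Lemma 5.** Let $\Sigma\succeq I$ and $\Sigma'=\Sigma+FF^\top$, where every row of $F$ has squared norm at most $\rho/s$. The transcripts of an $(n,s)$-learner satisfy $\mathrm{KL}(\mathbb P_\Sigma\|\mathbb P_{\Sigma'})\le n\rho^2/2$.

*Proof.* For one sample, let $S$ be the set of entries eventually read. Put
$$K=F_S^\top\Sigma_{SS}^{-1}F_S,\qquad z=F_S^\top\Sigma_{SS}^{-1}x_S.$$
Then $\operatorname{tr}K\le\rho$. The learner's choice probabilities cancel in the likelihood ratio. By the Woodbury identity, this sample's contribution to the log-likelihood ratio is
$$\tfrac12\big[\log\det(I+K)-z^\top(I+K)^{-1}z\big]\le\tfrac12\Big[\operatorname{tr}K-\frac{\|z\|^2}{1+\rho}\Big].$$

Consider the Cholesky factorization of $\Sigma_{SS}$ in the order of reading. Each new entry adds $f\chi$ to $z$ and $ff^\top$ to $K$. Here $f$ is determined by the positions chosen so far, and $\chi$ is the standardized innovation. Under $\mathbb P_\Sigma$, the variable $\chi$ is standard normal given the past and the chosen position. Hence $\mathbb E\|z\|^2=\mathbb E\operatorname{tr}K$, and the expected contribution is at most $\rho^2/2$. ∎

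Let $h=\lceil k/2\rceil$. Define $P_0=\mathbf 1\mathbf 1^\top/d$ and
$$(P_j)_{ab}=\frac2d\cos\frac{2\pi j(a-b)}d,\qquad1\le j<h.$$
These are mutually orthogonal Toeplitz projections of total rank $2h-1\le k$. Put $\gamma=2000\varepsilon/\sqrt h\le1$ and
$$\Sigma^{(\beta)}=I+\gamma\sum_{j<h}\beta_jP_j,\qquad\beta\in\{0,1\}^h.$$

By Proposition 1(e), two of these Gaussians at Hamming distance $t$ have total variation distance at least $\frac1{100}\min\{1,\gamma\sqrt t/2\}$. Decode the learner's output to the nearest member of the family. On success, that member is within $2\varepsilon$ of the truth, so at most $h/25$ bits are wrong. The expected number of wrong bits is therefore below $0.38h$.

By Assouad's lemma [17], some pair of neighbors has transcripts at total variation distance at least $0.24$. Lemma 5 applies to this pair with $\rho=2\gamma s/d$. Pinsker's inequality gives $n\gamma^2s^2/d^2\ge c$, which is the claim. ∎

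## 7. Conclusion

Stationary Gaussians can be learned in relative error and in total variation from $\Theta(k)$ entries per sample, at a sample cost independent of the condition number. The optimal sample sizes are $k/\varepsilon^2$ and $kd^2/(s^2\varepsilon^2)$, up to powers of $\log d$. We have not determined those powers, or the exact threshold between $k$ and $200k$ entries. The learners also take $k$, and for Problem R the regularization level $\lambda$, as inputs.
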